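\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE \bf Exact Worst-Case Stability Bounds for Optimal Control with Control Lyapunov Function Guided Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewards built from a control Lyapunov function (CLF) are used to train walking robots by reinforcement learning. Olkin, Compton and Ames proved that an optimal policy for the continuous time reward is locally exponentially stabilizing, at the rate $\lambda$ requested in the reward, if its closed loop is Lipschitz. This paper determines the exact worst case for that problem. Assuming only a quadratically bounded CLF with decay rate $\alpha$, we show that every optimal trajectory in the domain of the CLF converges at the full rate $\alpha$, for all positive weights, discount rates and values of $\lambda$. The bound is explicit and cannot be lowered at any positive time, even among smooth planar systems. No regularity of the optimal policy or the value function is needed. We also find the exact bound in discrete time. For the saturated reward used in practice, with $\lambda\le\alpha$, we prove convergence from the whole domain when there is no regularizer, and we find the worst-case threshold on the regularizer for local stability.
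\end{abstract}

\section{Introduction}
Reinforcement learning (RL) now produces many of the controllers used on legged robots \cite{rudin}. Model based control reaches similar goals through control Lyapunov functions (CLFs), which come with stability certificates \cite{sontag,ames}. CLF-RL \cite{li} joins the two. It charges the learner for the value of a CLF $V$ and for any violation of the inequality $\dot V\le-\lambda V$. The inequality is not enforced, so stability of the result has to be proved.

Olkin, Compton and Ames \cite{olkin} studied this question for optimal policies. Their main theorem takes a CLF that can be made to decay at rate $\alpha\ge\lambda$ and satisfies $c_1\|x\|^2\le V\le c_2\|x\|^2$. With discount rate $\gamma$, it gives
\begin{equation}\label{eq:old}
\|x(t)\|^2\le\frac{c_2(\gamma+2L)}{c_1(\gamma+\lambda)}\,e^{-\lambda t}\|x_0\|^2
\end{equation}
near the origin, provided that an optimal feedback exists and its closed loop has a local Lipschitz constant $L$. The proof differentiates the value function. The Lipschitz hypothesis is a serious restriction. For a $C^2$ CLF, it fails whenever the input matrix is nonzero at an interior equilibrium (Proposition~\ref{prop:lip}), as it is for the double integrator and the cart-pole.

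Stability under discounting has a larger literature. Gaitsgory, Gr\"une and Thatcher \cite{ggt} use the value function as a Lyapunov function when the running cost dominates a multiple of it. In discrete time, Postoyan et al.\ \cite{postoyan} add a storage function to the value function, following Grimm et al.\ \cite{grimm}. Westenbroek et al.\ \cite{west} use a sum of this kind for a CLF-shaped cost, and Moldenhauer et al.\ \cite{mold} prove exponential bounds for quadratic costs under model mismatch. These works give sufficient conditions and upper bounds. Tight estimates are known for undiscounted predictive control, where Gr\"une \cite{grune} and K\"ohler, Zeilinger and Gr\"une \cite{kohler} reduce a worst case over systems to a linear program over scalar sequences. We borrow both the storage function and the scalar reduction. A storage function with a time-varying weight turns out to solve the scalar problem for CLF-RL exactly.

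Our aim is to find the best guarantee that the CLF-RL cost provides. In continuous time, Theorem~\ref{thm:ct} replaces \eqref{eq:old} by
\begin{equation*}
V(x(t))\le E(t)V(x_0)\le Me^{-\alpha t}V(x_0)
\end{equation*}
on the whole domain of the CLF, under the CLF assumption alone. The envelope $E$ depends only on $\alpha$ and the cost parameters, and it is the exact worst case over plants at every $t>0$. Theorem~\ref{thm:dt} gives the exact envelope in discrete time. Theorem~\ref{thm:pr} treats the saturated reward with $\lambda\le\alpha$. Finally, for quadratic CLFs in discrete time, we locate the threshold on the weights for global robustness to disturbances. The results concern optimal policies and policies with a known cost bound. They make no claim about the convergence of training.

\section{Preliminaries}
The state lies in a set $\X\subset\R^n$ containing the origin, and the input lies in $\U\subset\R^m$. We write $[s]_+=\max\{s,0\}$. The CLF always satisfies, for some $c_1,c_2>0$,
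\begin{equation}\label{eq:quad}
c_1\|x\|^2\le V(x)\le c_2\|x\|^2\qquad\forall x\in\X.
\end{equation}
The costs are defined on $\X$ only, so trajectories are required to stay in $\X$. The case $\X=\R^n$ is allowed.

\subsection{Continuous Time}
Let $f$ and $g$ be continuous, and consider
\begin{equation}\label{eq:ct}
\dot x=f(x)+g(x)u.
\end{equation}
A \emph{trajectory} is a locally absolutely continuous $x:[0,\infty)\to\X$ with a measurable $u:[0,\infty)\to\U$ such that \eqref{eq:ct} holds almost everywhere. A feedback is \emph{admissible} if it generates a trajectory from each point of $\X$. The function $V$ is $C^1$ on a neighborhood of $\X$, and $\dot V(x,u):=\nabla V(x)^T(f(x)+g(x)u)$. Differential inequalities are understood almost everywhere.

\subsection{Discrete Time}
A trajectory is a solution of $x_{k+1}=F(x_k,u_k)$, where $F:\X\times\U\to\X$ is any map. We write $\Delta V(x,u):=V(F(x,u))-V(x)$.

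\section{Continuous Time Stability}
\begin{assumption}\label{as:ct}
$V$ satisfies \eqref{eq:quad}, and there are $\alpha>0$ and an admissible feedback $\mu$ with $\dot V(x,\mu(x))\le-\alpha V(x)$ on $\X$.
\end{assumption}

This is Assumption~1 of \cite{olkin}. Fix any $\beta,\rho,\gamma,\lambda>0$. We do not require $\lambda\le\alpha$. The cost of a trajectory is
\begin{align*}
J&=\int_0^\infty e^{-\gamma t}\cL\big(V(x),\dot V(x,u)\big)\,dt,\\
\cL(v,s)&:=\beta v+\rho[s+\lambda v]_+.
\end{align*}
Let $J^*(x_0)$ be the infimum over trajectories from $x_0$. A trajectory that attains it is \emph{optimal}. Put
\begin{equation}\label{eq:kappa}
a=\gamma+\alpha,\quad b=\gamma+\lambda,\quad
\kappa=\frac{\beta+\rho[\lambda-\alpha]_+}{\gamma+\alpha}.
\end{equation}
If $\lambda\ge\alpha$, define $M=1+\kappa/\rho$ and $E(t)=Me^{-\alpha t}$. If $\lambda<\alpha$, define
\begin{align*}
\nu&=\max\Big\{\frac\beta\rho,\ \alpha-\lambda\Big\},\qquad
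\tau=\frac1b\ln\Big(1+\frac b\nu\Big),\\
M&=\frac\nu a\Big(1+\frac b\nu\Big)^{a/b},\\
B(t)&=\beta e^{\gamma t}\Big(\frac1a-\frac{1-e^{-bt}}b\Big),\\
E(t)&=\begin{cases}e^{-\lambda t}+B(t)/\rho,&0\le t<\tau,\\ Me^{-\alpha t},&t\ge\tau.\end{cases}
\end{align*}

\begin{theorem}\label{thm:ct}
Let $\alpha,\beta,\rho,\gamma,\lambda>0$.

(i) Under Assumption~\ref{as:ct}, every optimal trajectory from every $x_0\in\X$ satisfies, for all $t\ge0$,
\begin{align}
V(x(t))&\le E(t)V(x_0)\le Me^{-\alpha t}V(x_0),\label{eq:main}\\
\|x(t)\|&\le\sqrt{Mc_2/c_1}\;e^{-\alpha t/2}\|x_0\|.\nonumber
\end{align}

(ii) For every $T>0$ and $\varepsilon>0$ there is a $C^\infty$ system \eqref{eq:ct} with $\X=\R^2$, $\U=[-1,1]$, $f(0)=0$ and $V=\|x\|^2$ that satisfies Assumption~\ref{as:ct}, and a state $x_0\ne0$, such that every optimal trajectory from $x_0$ has
\begin{equation*}
V(x(T))>(E(T)-\varepsilon)V(x_0).
\end{equation*}

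(iii) Under Assumption~\ref{as:ct}, if $\X$ is closed and $\U$ is compact and convex, as in (ii), then an optimal trajectory exists from every $x_0\in\X$.
\end{theorem}

The worst-case rate is therefore set by the CLF, and the cost parameters affect only the overshoot. If $\rho(\alpha-\lambda)\ge\beta$, then $\nu=a-b$ and
\begin{equation*}
M=(1+b/\nu)^{\nu/b}<e
\end{equation*}
for every discount rate. Raising $\rho$ further does not reduce $M$. On the other hand $M\to\infty$ as $\rho\to0$, so it is the violation penalty that makes the bound uniform over plants.

The proof uses four lemmas. The first two give the upper bound, and the last two construct the plants in (ii). We begin with the comparison to $\mu$ used in \cite[Lemma~2]{olkin}.

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{as:ct}, $J^*\le\kappa V$. Along an optimal trajectory, $v(t)=V(x(t))$ and $j(t)=J^*(x(t))$ are locally absolutely continuous and satisfy
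\begin{equation}\label{eq:scalar}
0\le j\le\kappa v,\qquad \dot j\le\gamma j-\cL(v,\dot v).
\end{equation}
\end{lemma}
\begin{proof}
Under $\mu$ the running cost is at most $(\beta+\rho[\lambda-\alpha]_+)V$, and $V$ decays at least as fast as $e^{-\alpha t}$. Integration gives $J^*\le\kappa V$. Every tail of an optimal trajectory is optimal, since a cheaper tail could otherwise be substituted. Hence $j(t)=e^{\gamma t}\int_t^\infty e^{-\gamma s}\cL(v,\dot v)\,ds$. This function is locally absolutely continuous, and $\dot j=\gamma j-\cL(v,\dot v)$.
\end{proof}

\begin{lemma}\label{lem:upper}
If locally absolutely continuous functions $v,j$ satisfy \eqref{eq:scalar} on $[0,\infty)$, then $v(T)\le E(T)v(0)$ for all $T\ge0$. Moreover, $E(T)\le Me^{-\alpha T}$.
\end{lemma}
\begin{proof}
Write $p=[\dot v+\lambda v]_+$, so that $\dot v\le-\lambda v+p$.

Suppose that $\lambda\ge\alpha$, and let $W=j+\rho v$. Then
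\begin{equation*}
\dot W\le\gamma j-(\beta+\rho\lambda)v=-\alpha W+a(j-\kappa v)\le-\alpha W.
\end{equation*}
Thus $\rho v(T)\le(\kappa+\rho)e^{-\alpha T}v(0)$, as claimed.

Now suppose that $\lambda<\alpha$, so $\kappa=\beta/a$. From $\dot j\le\gamma j-\beta v\le-\alpha j$ we get
\begin{equation}\label{eq:jdecay}
j(t)\le\kappa e^{-\alpha t}v(0).
\end{equation}
Let $w:[s,T]\to[0,\rho]$ solve $\dot w=\beta+bw$. Then
\begin{equation*}
e^{\gamma t}\frac d{dt}\big[e^{-\gamma t}(j+wv)\big]\le(\dot w-\beta-bw)v+(w-\rho)p\le0,
\end{equation*}
and since $j(T)\ge0$,
\begin{equation}\label{eq:weight}
w(T)v(T)\le e^{\gamma(T-s)}\big(j(s)+w(s)v(s)\big).
\end{equation}
If $T\ge\tau$, take $s=T-\tau$ and $w(t)=\beta(e^{b(t-s)}-1)/b$. This weight increases from $0$ to $\beta/\nu\le\rho$. By \eqref{eq:jdecay} and \eqref{eq:weight},
\begin{equation*}
v(T)\le\frac\nu a\,e^{a\tau}e^{-\alpha T}v(0)=Me^{-\alpha T}v(0).
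\end{equation*}
If $T<\tau$, take $s=0$ and $w(t)=(\rho+\beta/b)e^{b(t-T)}-\beta/b$. This weight increases to $\rho$, and $w(0)\ge0$ because $e^{bT}\le1+b\rho/\beta$. Then \eqref{eq:weight} gives
\begin{equation*}
\rho v(T)\le e^{\gamma T}(\kappa+w(0))v(0)=\rho E(T)v(0).
\end{equation*}

For the last claim, substitution gives
\begin{equation}\label{eq:Btau}
B(\tau)=\beta e^{-\lambda\tau}\,\frac{\nu+b-a}{a\nu}\ge0.
\end{equation}
Either $\nu=\beta/\rho$ or $\nu=a-b$, and in both cases
\begin{equation}\label{eq:match}
e^{-\lambda\tau}+\frac{B(\tau)}\rho=\frac{\nu+b}a\,e^{-\lambda\tau}=Me^{-\alpha\tau}.
\end{equation}
So $E$ is continuous. On $[0,\tau]$ the derivative of $e^{\alpha t}E(t)$ is $(a-b)e^{at}[(\rho+\beta/b)e^{-bt}-\beta/b]/\rho\ge0$. Hence $e^{\alpha t}E(t)\le M$.
\end{proof}

For a positive, locally absolutely continuous profile $v$, let
\begin{equation*}
C_v(s):=\int_0^se^{-\gamma t}\cL(v,\dot v)\,dt+\kappa e^{-\gamma s}v(s).
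\end{equation*}
This is the cost of following $v$ until time $s$ and then decaying at exactly the rate $\alpha$. By \eqref{eq:kappa},
\begin{equation*}
e^{\gamma s}C_v'=\kappa(\dot v+\alpha v)+\rho\big([\dot v+\lambda v]_+-[(\lambda-\alpha)v]_+\big),
\end{equation*}
so $C_v'$ has the sign of $\dot v+\alpha v$.

\begin{lemma}\label{lem:profile}
Let $T,\varepsilon>0$ and $S=T+1$. There is a smooth $v:\R\to(0,\infty)$ with $v(0)=1$ and
\begin{equation}\label{eq:profile}
v(T)>E(T)-\varepsilon,\qquad C_v(S)<\min_{[0,T]}C_v.
\end{equation}
\end{lemma}
\begin{proof}
Write $I(v)=\int_0^Te^{-\gamma t}\cL(v,\dot v)\,dt$. This functional is convex and subadditive. Let $t_1=T$ if $\lambda\ge\alpha$, and $t_1=[T-\tau]_+$ otherwise. Let $\bar v$ start at $1$, decay at rate $\alpha$ on $[0,t_1]$, and decay at rate $\lambda$ on $[t_1,T]$. Integration shows that $Z:=e^{\gamma T}(\kappa-I(\bar v))$ equals $\kappa e^{-\alpha T}$ if $\lambda\ge\alpha$, and $e^{-\alpha t_1}B(T-t_1)$ otherwise. Since $e^{-\gamma t}B(t)$ is decreasing, \eqref{eq:Btau} and \eqref{eq:match} give
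\begin{equation*}
Z\ge0,\qquad \bar v(T)+Z/\rho=E(T).
\end{equation*}
We spend the remaining budget $Z$ on a steep final rise. For $0<h<T$ put
\begin{equation*}
v_h(t)=\bar v(t)+\frac Z{\rho h}[t-T+h]_+.
\end{equation*}
Then $v_h(T)=E(T)$ and $\dot v_h\ge-\alpha v_h$. Subadditivity gives $I(v_h)\le I(\bar v)+e^{-\gamma T}Z+O(h)=\kappa+O(h)$.

For $\eta\in(0,1)$ let $v=(1-\eta)v_h+\eta e^{-\alpha t}$. As $I(e^{-\alpha t})=\kappa(1-e^{-aT})$, convexity gives $I(v)\le\kappa-\eta\kappa e^{-aT}+O(h)$. Choose $\eta$ so small that $v(T)>E(T)-\varepsilon$, and then $h$ so small that $I(v)<\kappa$. Since $\dot v\ge-\alpha v$, we have $\min_{[0,T]}C_v=C_v(0)=\kappa$.

Continue $v$ on $[T,S]$ as $v(T)e^{-K(t-T)}$. As $K\to\infty$, $C_v(S)\to I(v)<\kappa$, so \eqref{eq:profile} holds for large $K$. Finally, approximate $\dot v/v$ in $L^1(0,S)$ by smooth functions $z:\R\to\R$ and replace $v$ by $\exp\int_0^tz$. The profiles converge uniformly on $[0,S]$ and their derivatives converge in $L^1$. Thus $C_v$ converges uniformly, and the strict inequalities \eqref{eq:profile} persist.
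\end{proof}

\begin{lemma}\label{lem:plant}
Let $v$ be as in Lemma~\ref{lem:profile}. There is a system of the kind described in Theorem~\ref{thm:ct}(ii) for which every optimal trajectory from $x_0=(1,0)$ has $V(x(T))>E(T)-\varepsilon$.
\end{lemma}
\begin{proof}
Introduce coordinates $(\theta,\eta)\in(-1,S+1)\times\R$ on an open sector of the plane by
\begin{equation*}
x=\sqrt{v(\theta)e^{-\alpha\eta}}\,\Big(\cos\frac\theta{S+2},\ \sin\frac\theta{S+2}\Big).
\end{equation*}
Then $V=v(\theta)e^{-\alpha\eta}$, the coordinate field $\partial_\eta$ equals $-\alpha x/2$, and $x_0$ has coordinates $(0,0)$. For $0<h<1/2$ let $Q=(-h,S+h)\times(-h,h)$. Choose a smooth cutoff $\chi$, with values in $[0,1]$ and compact support in $Q$, that equals $1$ on $[0,S]\times\{0\}$. Consider
\begin{equation*}
\dot x=-\frac\alpha2x+\frac{1+u}2\,\chi\cdot(\partial_\theta-\partial_\eta),\qquad u\in[-1,1],
\end{equation*}
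where the last term is zero outside $Q$. This system is smooth and control affine, and $\mu\equiv-1$ verifies Assumption~\ref{as:ct}.

Take any trajectory from $x_0$ and put $\zeta=\chi(1+u)/2\in[0,1]$. Then $\dot\theta=\zeta$ and $\dot\eta=1-\zeta$. Both coordinates are nondecreasing, and $\theta+\eta=t$. The trajectory therefore leaves $Q$ at a time $s\le S+2h$ and never returns. After that time $\dot V=-\alpha V$, so the cost-to-go at time $s$ is exactly $\kappa V(x(s))$.

On $[0,s]$ we have $0\le t-\theta=\eta=\int_0^t(1-\zeta)\le h$. Hence
\begin{align*}
V(x(t))&=v(t)+O(h),\\
\tfrac d{dt}V(x(t))&=e^{-\alpha\eta}\big(\zeta\dot v(\theta)-\alpha(1-\zeta)v(\theta)\big)\\
&=\dot v(t)+O(h+1-\zeta),
\end{align*}
with constants independent of $h$, $\chi$ and the input. Since $\cL$ is Lipschitz and $\int_0^s(1-\zeta)\le h$, the total cost is $C_v(s)+O(h)$.

The input equal to $1$ on $[0,S]$ and to $-1$ afterwards costs exactly $C_v(S)$. By \eqref{eq:profile}, for small $h$ no trajectory with $s\le T$ is optimal. Every optimal trajectory thus has $V(x(T))=v(T)+O(h)$, which exceeds $E(T)-\varepsilon$ for small $h$.
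\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ct}]
Part (i) follows from Lemmas~\ref{lem:reduce} and~\ref{lem:upper} and \eqref{eq:quad}. Part (ii) follows from Lemmas~\ref{lem:profile} and~\ref{lem:plant}.

For (iii) we use the classical direct method \cite{cesari}. Take a minimizing sequence $(x_i,u_i)$ with costs at most $K<\infty$, and let $v_i=V(x_i)$. Since $\dot v_i\le[\dot v_i+\lambda v_i]_+$, we have $v_i(t)\le V(x_0)+e^{\gamma t}K/\rho$. On each interval $[0,T]$ the $x_i$ therefore stay in a compact subset of $\X$ and are uniformly Lipschitz. Along a diagonal subsequence, $x_i\to x$ uniformly and $u_i\to u$ weakly in $L^2$ on each $[0,T]$.

The limit input takes values in the closed convex set $\U$. Because \eqref{eq:ct} is affine in $u$, the pair $(x,u)$ is a trajectory and $\dot v_i\to\dot V(x,u)$ weakly. The cost on $[0,T]$ is convex and continuous in $(v,\dot v)\in L^2\times L^2$, hence weakly lower semicontinuous. So the cost of $(x,u)$ on $[0,T]$ is at most $J^*(x_0)$. Letting $T\to\infty$ shows that $(x,u)$ is optimal.
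\end{proof}

Part (iii) provides optimal trajectories rather than an optimal feedback, but the bound also applies directly to feedbacks. If a policy $\pi$ has cost $J_\pi\le\kappa V$, then $j(t)=J_\pi(x(t))$ satisfies \eqref{eq:scalar}, so \eqref{eq:main} holds. This covers the optimal policy of \cite{olkin} and every policy that costs no more than $\mu$ from each state. More generally, suppose $J_\pi\le\bar\kappa V$ with $0<\gamma\bar\kappa<\beta+\rho\lambda$. Then \eqref{eq:main} holds with $\alpha$ replaced by the unique positive rate at which \eqref{eq:kappa} gives $\kappa=\bar\kappa$.

Nothing is lost in the setting of \eqref{eq:old}. The estimate \eqref{eq:jdecay} holds for all $\lambda\le\alpha$, and together with the lower bound on $J^*$ in \cite{olkin} it yields \eqref{eq:old} with $\alpha$ in place of $\lambda$. That setting is narrow, however.

\begin{proposition}\label{prop:lip}
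Let Assumption~\ref{as:ct} hold with $V$ of class $C^2$. Suppose that $0\in\operatorname{int}\X$, $0\in\operatorname{int}\U$, $f(0)=0$ and $g(0)\ne0$. Then $\liminf_{x\to0}J^*(x)/\|x\|^2=0$, and no optimal feedback has a closed loop that is Lipschitz near the origin.
\end{proposition}
\begin{proof}
Choose $\bar u\in\U$ with $d=g(0)\bar u\ne0$. Let $y$ be a local solution of $y'=-f(y)-g(y)\bar u$ with $y(0)=0$, so $y(s)=-sd+o(s)$. By \eqref{eq:quad}, $\nabla V(0)=0$ and $H=\nabla^2V(0)$ is positive definite. For small $s>0$,
\begin{equation*}
\dot V(y(s),\bar u)+\lambda V(y(s))=-s\,d^THd+o(s)<0.
\end{equation*}
From $y(s)$, apply $\bar u$ while $x\ne0$ and $0$ at the origin. This gives a trajectory that reaches the origin at time $s$ without penalty. Thus $J^*(y(s))=O(s^3)$, which proves the first claim.

Suppose that an optimal closed loop were $L$-Lipschitz near the origin. By \eqref{eq:main}, it would vanish at the origin and keep nearby states nearby. As in \cite{olkin}, we would then have $\|x(t)\|\ge e^{-Lt}\|x_0\|$, and so $J^*(x_0)\ge\beta c_1\|x_0\|^2/(\gamma+2L)$ for small $x_0$. This contradicts the first claim.
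\end{proof}

As an example, take the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $V=x_1^2+(x_1+x_2)^2$, $\X=\{V\le1\}$ and $\U=[-2,2]$. The feedback $\mu=-2(x_1+x_2)$ gives $\dot V=-2V$. Let $\beta=\rho=1$ and $\gamma=\lambda=1/2$. By Proposition~\ref{prop:lip}, the hypothesis of \eqref{eq:old} fails. Theorem~\ref{thm:ct} shows that optimal trajectories exist from all of $\X$ and satisfy $V(x(t))\le(5/3)^{3/2}e^{-2t}V(x_0)$. This rate is four times the one requested in the cost.

\section{Discrete Time Stability}
We first find the exact envelope for the nominal cost. We then turn to saturated rewards and to disturbances.

\subsection{Nominal Formulation}
\begin{assumption}\label{as:dt}
$V$ satisfies \eqref{eq:quad}, and there are $\alpha\in(0,1)$ and $\mu:\X\to\U$ with $\Delta V(x,\mu(x))\le-\alpha V(x)$ on $\X$.
\end{assumption}

Fix $\beta,\rho>0$ and $\delta,\lambda\in(0,1)$. The cost is $\sum_{k\ge0}\delta^k\ell(x_k,u_k)$, where $\ell=\beta V+\rho[\Delta V+\lambda V]_+$. Throughout this section,
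\begin{equation*}
q=1-\alpha,\quad r=1-\lambda,\quad\kappa=\frac{\beta+\rho[q-r]_+}{1-\delta q}.
\end{equation*}
For $k\ge1$ define
\begin{equation*}
E_k=\begin{cases}
\dfrac{\delta\kappa+\rho}{\delta\beta+\rho}\,q^k,&\lambda\ge\alpha,\\[2ex]
\displaystyle\min_{\xi\in[\xi_0,1]}\ \max_{1\le i\le k}\ q^{k-i}(r^i+\xi B_i),&\lambda<\alpha,
\end{cases}
\end{equation*}
where
\begin{equation*}
\xi_0=\frac{\delta\beta}{\delta\beta+\rho},\qquad
B_i=\delta^{-i}\Big(\frac1{1-\delta q}-\sum_{l=0}^i(\delta r)^l\Big).
\end{equation*}

\begin{theorem}\label{thm:dt}
Under Assumption~\ref{as:dt}, every optimal trajectory from every $x_0\in\X$ satisfies, for $k\ge1$,
\begin{equation}\label{eq:dt}
V(x_k)\le E_kV(x_0)\le\frac{(1-\alpha)^k}{1-\delta(1-\alpha)}V(x_0).
\end{equation}
For each $N\ge1$ there is a smooth system with $\X=\R^2$, $\U=\{0,1\}$ and $V=\|x\|^2$ that satisfies Assumption~\ref{as:dt} and has an optimal trajectory with $V(x_N)=E_NV(x_0)>0$.
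\end{theorem}

For $\lambda\le\alpha$, the last expression in \eqref{eq:dt} is what the argument of \cite[Theorem~2]{olkin} gives if $\alpha$ is not weakened to $\lambda$. What is new is the exact envelope and the case $\lambda>\alpha$.

\begin{proof}
Let $v_k=V(x_k)$, $j_k=J^*(x_k)$ and $p_k=[v_{k+1}-rv_k]_+$. As in Lemma~\ref{lem:reduce}, comparison with $\mu$ and optimality of tails give
\begin{equation}\label{eq:dscalar}
\beta v_k\le j_k\le\kappa v_k,\qquad\delta j_{k+1}=j_k-\beta v_k-\rho p_k.
\end{equation}

\emph{Upper bound.} If $\lambda\ge\alpha$, then $W_k=\delta j_k+\rho v_k$ satisfies
\begin{align*}
W_{k+1}&\le j_k-\beta v_k+\rho rv_k\\
&=qW_k+(1-\delta q)(j_k-\kappa v_k)\le qW_k.
\end{align*}
Hence $(\delta\beta+\rho)v_k\le(\delta\kappa+\rho)q^kv_0$.

If $\lambda<\alpha$, then $\delta j_{k+1}\le(1-\beta/\kappa)j_k=\delta qj_k$, so
\begin{equation}\label{eq:djdecay}
j_k\le\kappa q^kv_0.
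\end{equation}
Fix $N\ge1$ and $\xi\in[\xi_0,1]$. Define
\begin{gather*}
w_0=\beta/\xi,\qquad w_{i+1}=\delta r(w_i-\beta),\\
Y_i=j_{N-i}+(w_i-\beta)v_{N-i}.
\end{gather*}
Let $i_*$ be the least $i\in\{1,\dots,N\}$ with $w_i\le\beta$, or $N$ if there is none. For $0\le i<i_*$ we have $\beta\le w_i\le w_0$, so $0\le\delta(w_i-\beta)\le\rho$. Then \eqref{eq:dscalar} and $v_{k+1}\le rv_k+p_k$, with $k=N-i-1$, give $\delta Y_i\le Y_{i+1}$. Also $Y_0\ge w_0v_N$, and
\begin{equation*}
Y_{i_*}\le(\kappa-\beta+w_{i_*})\,q^{N-i_*}v_0.
\end{equation*}
If $i_*=N$, the last inequality follows from $j_0\le\kappa v_0$. Otherwise $0\le w_{i_*}\le\beta$, and it follows from $v_{N-i_*}\ge j_{N-i_*}/\kappa$ and \eqref{eq:djdecay}. Solving the recursion gives $\kappa-\beta+w_i=\delta^iw_0(r^i+\xi B_i)$. Therefore
\begin{equation*}
v_N\le q^{N-i_*}(r^{i_*}+\xi B_{i_*})v_0.
\end{equation*}
Since $\xi$ was arbitrary, $v_N\le E_Nv_0$. Applying this to $v_k=q^k$, $j_k=\kappa q^k$ also shows that $E_N\ge q^N>0$.

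\emph{An extremal sequence.} We construct positive numbers $v_0=1,\dots,v_N=E_N$, followed by zeros, whose cost-to-go at each step $k$ is at most $\kappa v_k$. At $k=N$ this holds because $\beta\le\kappa$. If $\lambda\ge\alpha$, take $v_k=q^k$ for $k<N$. Since $\beta+\rho(E_1-r)+\delta\beta E_1=\kappa$, the cost-to-go equals $\kappa v_k$ at $k=N-1$, and hence at all earlier steps.

If $\lambda<\alpha$, then for $1\le i\le N$ let the sequence $v^{(i)}$ start at $1$, take $N-i$ steps with ratio $q$, and then take $i$ steps with ratio $r$. Put $j^{(i)}_0=\kappa$ and $\delta j^{(i)}_{k+1}=j^{(i)}_k-\beta v^{(i)}_k$. All ratios are at least $q$, so induction gives $j^{(i)}_k\le\kappa v^{(i)}_k$. Summation gives $j^{(i)}_N=\beta q^{N-i}(r^i+B_i)$.

By the minimax theorem for matrix games, there are convex weights on $\{1,\dots,N\}$ for which the averages $\bar A$ of $q^{N-i}r^i$ and $\bar B$ of $q^{N-i}B_i$ satisfy $E_N=\min_{\xi\in[\xi_0,1]}(\bar A+\xi\bar B)$. For $k<N$, let $v_k$ and $j_k$ be the corresponding averages of $v^{(i)}_k$ and $j^{(i)}_k$. Then $rv_{N-1}=\bar A$, and the steps before $N-1$ carry no penalty. Now $E_N=\bar A+\xi_0\bar B$ if $\bar B\ge0$, and $E_N=\bar A+\bar B$ otherwise. In both cases,
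\begin{equation*}
\rho[E_N-\bar A]_++\delta\beta E_N=\delta\beta(\bar A+\bar B)=j_{N-1}-\beta v_{N-1}.
\end{equation*}
So for each $k<N$ the cost-to-go is $j_k\le\kappa v_k$.

\emph{An extremal plant.} Choose $z_0,\dots,z_N\in\R^2$ on distinct rays with $\|z_k\|^2=v_k$, and let $z_{N+1}=0$. Set
\begin{equation}\label{eq:bump}
F(x,u)=\sqrt q\,x+uG(x).
\end{equation}
Here $G$ is a sum of smooth bumps centered at $z_0,\dots,z_N$, chosen so that $F(z_k,1)=z_{k+1}$. Their supports are small enough to avoid the origin and all points $q^{l/2}z_k$ with $l\ge1$. Assumption~\ref{as:dt} holds with $\mu\equiv0$. If $u=0$ is used at $z_k$, later inputs have no effect, and the cost-to-go is exactly $\kappa v_k$. Hence $u\equiv1$ is optimal from $z_0$.

It remains to check that $E_N\le q^N/(1-\delta q)$. For $\lambda<\alpha$, apply $\beta v_N\le j_N$ and \eqref{eq:djdecay} to the extremal trajectory. For $\lambda\ge\alpha$, use $(1-\delta q)(\delta\kappa+\rho)=\delta\beta+\rho(1-\delta r)$.
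\end{proof}

\subsection{Practical Formulation}
Implementations saturate both CLF terms and add a regularizer \cite{li,olkin}. With scales $\sigma,\sigma_{\dot V}>0$, the stage cost becomes
\begin{align*}
\ell(x,u)&=\phi(V(x))+\psi\big(\Delta V(x,u)+\lambda V(x)\big)+R(x,u),\\
\phi(s)&=\beta(1-e^{-s/\sigma^2}),\qquad
\psi(s)=\rho\min\{[s]_+/\sigma_{\dot V},1\},
\end{align*}
where $R\ge0$. We use the hypothesis on $R$ from \cite{olkin}.

\begin{assumption}\label{as:reg}
There are $\bar c\in(0,\infty]$ and $c_{reg}\ge0$ such that $R(x,\mu(x))\le c_{reg}V(x)$ whenever $V(x)\le\bar c$.
\end{assumption}

For $s\ge0$ define
\begin{align*}
\Phi(s)&=\sum_{k\ge0}\delta^k\phi(q^ks)+\frac{c_{reg}\,s}{1-\delta q},\\
D(s)&=\phi(s)-(1-\delta)\Phi(s)\\
&\quad+\rho\min\Big\{\frac{\lambda s}{\sigma_{\dot V}},\ \frac{1-\delta}\delta\Big[1-\frac s{\sigma_{\dot V}}\Big]_+\Big\},
\end{align*}
and let
\begin{equation*}
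c^*=\frac1{1-\delta}\Big(\frac{\delta\alpha\beta}{\sigma^2}+\frac{\lambda(1-\delta q)\rho}{\sigma_{\dot V}}\Big).
\end{equation*}

\begin{theorem}\label{thm:pr}
Let $\lambda\le\alpha$, and let Assumptions~\ref{as:dt} and~\ref{as:reg} hold.

(i) Suppose that $c\in(0,\bar c]$ is finite and
\begin{equation}\label{eq:D}
\inf_{0<s\le c}D(s)/s>0.
\end{equation}
Then there are $K>0$ and $\vartheta\in(0,1)$, depending only on $c$, $\alpha$, $c_{reg}$ and the cost parameters, such that every optimal trajectory with $V(x_0)\le c$ satisfies
\begin{equation}\label{eq:pr}
\min\{V(x_k),\sigma^2\}\le K\vartheta^kV(x_0)\qquad\forall k\ge0.
\end{equation}
In particular, the origin is locally exponentially stable and attracts all these trajectories.

(ii) If $R\equiv0$, then \eqref{eq:D} holds for every $c>0$ with $c_{reg}=0$. All optimal trajectories in $\X$ then converge to the origin, for every discount factor.

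(iii) If $c_{reg}<c^*$, then \eqref{eq:D} holds for some $c>0$. If $c_{reg}>c^*$, there is a continuous scalar system with compact $\U$ and $R=u^2$, satisfying both assumptions, for which the constant trajectory is optimal from every state near the origin.
\end{theorem}

The hypothesis of \cite[Theorem~3]{olkin} is
\begin{equation*}
(1-\delta)\Big(\frac\beta{\sigma^2}+c_{reg}\Big)<(1-\delta r)\frac\beta{\sigma^2}e^{-\bar c/\sigma^2}.
\end{equation*}
It implies \eqref{eq:D} with $c=\bar c$, because $q\le r$ and $e^{-\bar c/\sigma^2}s\le\sigma^2\phi(s)/\beta\le s$ on $[0,\bar c]$. It bounds $\bar c$ even when $R\equiv0$, and it forces $(1-\delta)c_{reg}<\delta\lambda\beta/\sigma^2$ however large $\rho$ is. By contrast, every $c_{reg}\le\lambda\rho/\sigma_{\dot V}$ lies below $c^*$ for all $\delta$.

\begin{proof}
(i) Let $v_k=V(x_k)$ and $j_k=J^*(x_k)$. Comparison with $\mu$ gives $j_k\le\Phi(v_k)$ whenever $v_k\le c$. We use $\psi$ as a storage function and put
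\begin{equation*}
W_k=\delta j_k+\psi(v_k),\qquad\Psi=\delta\Phi+\psi.
\end{equation*}
On $[0,\infty)$ the function $\Psi$ is continuous, concave and strictly increasing, and $\Psi(s)\le\Psi'(0)s$. By \eqref{eq:D}, there is $\vartheta\in(0,1)$ with $D\ge(1-\vartheta)\Psi$ on $[0,c]$.

Suppose that $W_k\le\Psi(c)$, which is true for $k=0$. Define $y\in[0,c]$ by $\Psi(y)=W_k$. Then $y\le v_k$, because either $v_k>c$ or $W_k\le\Psi(v_k)$. Optimality of tails gives
\begin{equation*}
\delta j_{k+1}\le j_k-\phi(v_k)-\psi(v_{k+1}-rv_k).
\end{equation*}
Since $\psi$ is subadditive on $\R$, it follows that $W_{k+1}\le j_k-\phi(v_k)+\psi(rv_k)$. Substituting $j_k=(\Psi(y)-\psi(v_k))/\delta$ and using $\phi(v_k)\ge\phi(y)$, we obtain
\begin{align*}
W_{k+1}-W_k&\le(1-\delta)\Phi(y)-\phi(y)-\Gamma_1-\Gamma_2,\\
\Gamma_1&:=\psi(v_k)-\psi(rv_k),\\
\Gamma_2&:=\tfrac{1-\delta}\delta\big(\psi(v_k)-\psi(y)\big).
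\end{align*}
Both $\Gamma_1$ and $\Gamma_2$ are nonnegative. If $v_k\le\sigma_{\dot V}$, then $\Gamma_1\ge\rho\lambda y/\sigma_{\dot V}$. Otherwise $\Gamma_2=\rho\frac{1-\delta}\delta[1-y/\sigma_{\dot V}]_+$. In either case,
\begin{equation*}
W_{k+1}\le W_k-D(y)\le\vartheta W_k.
\end{equation*}
By induction, $\delta\phi(v_k)\le W_k\le\vartheta^k\Psi'(0)v_0$. Since $\phi(s)\ge\frac\beta2\min\{s/\sigma^2,1\}$, this proves \eqref{eq:pr} with $K=2\sigma^2\Psi'(0)/(\delta\beta)$.

(ii) Here $(1-\delta)\Phi(s)\le(1-\delta)\phi(s)+\delta\phi(qs)$. So on $[0,c]$ we have $D(s)\ge\delta(\phi(s)-\phi(qs))\ge\delta\alpha\phi'(c)s$.

(iii) Differentiation gives $D'(0)=(1-\delta)(c^*-c_{reg})/(1-\delta q)$, which proves the first claim. For the second, choose $c'\in(c^*,c_{reg})$ and a continuous $h:[0,\infty)\to[\sqrt q,1]$ that equals $1$ on $[0,c']$ and $\sqrt q$ on $[c_{reg},\infty)$. Let $\X=[-1,1]$, $\U=[-\sqrt{c_{reg}},\sqrt{c_{reg}}]$, $V=x^2$ and
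\begin{equation*}
F(x,u)=x\,h(u^2/x^2),\qquad F(0,u)=0.
\end{equation*}
Both assumptions hold with $\mu(x)=\sqrt{c_{reg}}\,x$.

Resting at level $V=v$ with $u\equiv0$ costs $H(v):=(\phi(v)+\psi(\lambda v))/(1-\delta)$. An input that moves the state has stage cost at least $\phi(v)+c'v$ and leads to a level in $[qv,v)$. The function
\begin{equation*}
\phi(v)+c'v+\delta H(qv)-H(v)
\end{equation*}
vanishes at $v=0$ and has derivative $c'-c^*>0$ there. Thus $\ell(x,u)+\delta H(V(F(x,u)))\ge H(V(x))$ for all $u$ and all small $x$. As $V$ never increases, this inequality can be summed along any trajectory from a small $x_0$. It gives $J^*(x_0)\ge H(V(x_0))$, so resting is optimal.
\end{proof}

\subsection{Robustness}
We return to the nominal cost, with $\X=\R^n$ and $V(x)=\|x\|_P^2=x^TPx$ for a positive definite $P$. The robustness argument of \cite{olkin} uses continuity of $J^*$ on a compact set. Global robustness depends on the weights. The next result also gives a sufficient condition for a case raised in \cite{olkin}, in which a randomized policy is trained and its mean action is deployed.

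\begin{proposition}\label{prop:rob}
(i) Let $\pi$ be a stationary policy whose expected cost satisfies $J_\pi\le\bar\kappa V+\varepsilon$, where $\varepsilon\ge0$ and
\begin{equation}\label{eq:rob}
\beta\le\bar\kappa<(1+\delta)\beta+\rho\lambda.
\end{equation}
If $\pi$ is deterministic, put $\bar\pi=\pi$. If it is randomized, assume that it has a mean $\bar\pi(x)$, that $\U$ is convex, and that $F$ is affine in $u$. Then every solution of $x_{k+1}=F(x_k,\bar\pi(x_k))+d_k$ satisfies
\begin{equation*}
\|x_k\|_P\le\omega^k\|x_0\|_P+\frac{\sqrt{\varepsilon/(\delta\beta+\rho)}+\sup_i\|d_i\|_P}{1-\omega},
\end{equation*}
where $\omega=\sqrt{(\bar\kappa-\beta+\rho r)/(\delta\beta+\rho)}<1$.

(ii) If $\kappa>(1+\delta)\beta+\rho\lambda$, there is a smooth planar system satisfying Assumption~\ref{as:dt} with the following property. Under every optimal policy, arbitrarily small disturbances drive the state to infinity from suitable initial states.
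\end{proposition}

Under Assumption~\ref{as:dt}, optimal policies satisfy the cost bound with $\bar\kappa=\kappa$ and $\varepsilon=0$. So, apart from the case of equality, \eqref{eq:rob} is the exact condition for them to be globally input-to-state stabilizing for all such plants.

\begin{proof}
(i) Let $V^+=V(F(x,u))$ with $u$ drawn from $\pi$ at $x$. Keeping only the first stage cost and the next state cost,
\begin{equation*}
J_\pi(x)\ge(\beta-\rho r)V(x)+(\delta\beta+\rho)\,\mathbb E V^+.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
V(F(x,\bar\pi(x)))\le\mathbb EV^+\le\omega^2V(x)+\frac\varepsilon{\delta\beta+\rho}.
\end{equation*}
Take square roots, add $\|d_k\|_P$, and iterate.

(ii) Choose $\theta>1$ with $\beta+\rho(\theta-r)+\delta\beta\theta<\kappa$. For $i\ge0$, let $z_i$ have squared norm $\theta^i$ and polar angle $2^{-i}$. Obtain $z_i'$ by rotating $z_{i+1}$ through an angle in $(0,2^{-i-2})$ so small that $\|z_i'-z_{i+1}\|\le2^{-i}$. These points tend to infinity, and the ray through each is isolated from the other rays.

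We can therefore choose a smooth $G$ in \eqref{eq:bump} with $F(z_i,1)=z_i'$ and $F(z_i',1)=0$, which vanishes at the origin and at all points $q^{l/2}z_i$ with $l\ge1$. Take $\U=\{0,1\}$ and $P=I$. At $z_i$, the input $0$ leads to a total cost of exactly $\kappa\theta^i$, while the input $1$ allows a smaller one. Every optimal policy thus maps $z_i$ to $z_i'$, and the disturbance $z_{i+1}-z_i'$ moves the state on to $z_{i+1}$. Starting from $z_i$, the state diverges under disturbances of norm at most $2^{-i}$.
\end{proof}

\section{Conclusion and Future Work}
For the nominal CLF-RL cost, we determined the largest possible value of $V$ along optimal trajectories at each time, in both continuous and discrete time. The CLF fixes the worst-case rate, and the violation penalty controls the overshoot. For the saturated cost with $\lambda\le\alpha$, saturation alone does not shrink the region of attraction, while a regularizer above $c^*$ can prevent convergence.

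Several questions remain. Our extremal plants are nonlinear and depend on the time at which the bound is tested, so smaller envelopes may hold for linear or mechanical systems. The cases of equality in Theorem~\ref{thm:pr}(iii) and Proposition~\ref{prop:rob} are not settled here. Walking gaits call for a version of Theorem~\ref{thm:ct} for periodic orbits with impacts, at which $V$ may jump. Finally, the results for learned policies need a cost bound at every state, and deriving one from finite training data remains to be done.

\end{document}
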